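\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathsf{F}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{System solving and matrix inversion with errors:\\
algebraic lower bounds under LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few errors in a matrix product or an LU factorization can be corrected in
nearly quadratic time. We show that correcting the solution of a general
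linear system is instead as hard as matrix multiplication, for randomized
algebraic algorithms over large enough prime fields and under the low-noise
LPN assumption. It takes $\Omega(n^\omega)$ operations to correct
$n^{\varepsilon}$ wrong entries in the solution of one nonsingular
$n\times n$ system. Under the same conditions, it takes $\Omega(n^\omega)$
operations to compute an inverse that has only $n^{1+\varepsilon}$ nonzero
entries, and the term $k^\omega$ in Roche's bound for correcting $k$ errors in
an inverse has the best possible exponent. In the same model, with no hardness
assumption, we give reductions in both directions between the fast correction
of solutions and the decoding of random linear codes.
\end{abstract}

\section{Introduction}

Checking the result of a linear algebra computation is often much cheaper than
performing it~\cite{Fre79}. Repairing a slightly wrong result can be cheap
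too, with no data other than the input and the faulty output. For dense
$n\times n$ matrices, $k\le n$ wrong entries in a product can be corrected in
$\tilde O(n^2)$ operations~\cite{Pagh13,GLLPT17}, and any number $k$ of them
in $\tilde O(n^2+k^{\omega-2}n^{4-\omega})$ operations~\cite{Roche18}. Dumas,
van der Hoeven, Pernet and Roche~\cite{DHPR19} obtained the same bounds for
triangular systems and for the LU factorization of a matrix with generic rank
profile.

Three basic cases have resisted this approach.

\paragraph{System solving}
Suppose that a server returns the solution of a nonsingular system $xA=b$ with
a few wrong entries. The methods of~\cite{DHPR19} repair it only if the server
sends more, such as an approximate factorization or inverse of $A$. Doing
without such data is the last and most ambitious of the problems that close
that paper.

\paragraph{Matrix inversion}
Roche~\cite{Roche18} corrects $k\le n$ errors in an inverse using
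$\tilde O(n^2+k^\omega)$ operations. With one error in each row and column,
this is no better than inverting again. The same errors in a product are
removed in softly quadratic time.

\paragraph{Sparse outputs}
A sparse result is a small perturbation of zero. Progress on the first two
cases would therefore give output-sensitive algorithms for sparse solutions
and sparse inverses, like those known for sparse products.

\medskip
We show that the obstacle is real in all three cases, for algebraic algorithms
over large prime fields and under a standard assumption on the hardness of
decoding.

We know of no earlier lower bound of this kind. Sparse solutions are hard to
find for underdetermined systems~\cite{BGGS16}, but this says nothing about
nonsingular ones. Bafna and Vyas~\cite{BV21} reduce rank computation to
solving real systems with a small residual, which is a different notion of
approximation. Couteau, Melissaris and Sajith~\cite{CMS26} recover exact
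solutions from a faulty solver by querying it on several rerandomized systems,
whereas our client receives a single answer.

\subsection{Our setting}\label{sec:setting}

Write $\#M$ for the number of nonzero entries of $M$. To \emph{correct $k$
errors in a solution} is to compute $x=bA^{-1}$ from an invertible
$A\in\F^{n\times n}$ and row vectors $b,\mathcal X$ with
$\#(x-\mathcal X)\le k$. To \emph{correct $k$ errors in an inverse} is to
compute $A^{-1}$ from $A$ and a matrix $\mathcal Z$ with
$\#(A^{-1}-\mathcal Z)\le k$. Unless stated otherwise, an algorithm must
succeed with probability at least $2/3$ on every valid input.

As in~\cite{Roche18,DHPR19}, we count field operations. An \emph{algebraic
algorithm} is, for each $n$, a probability distribution on computation
trees~\cite[Chapter~4]{BCS97}. A node of such a tree either applies one of
$+,-,\times,\div$ to inputs, constants or earlier results, or tests whether
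one of these is zero. A leaf returns a list of such quantities, and a division
by zero is a failure. The \emph{cost} is the largest depth of a tree. Random
field elements are constants of the tree that is drawn. All discrete work is
free, and no uniformity in $n$ is required.

The algorithms of~\cite{Roche18,DHPR19} apply to every field, so a lower bound
over one family of fields is enough to exclude an analogue. We take
$\F=\mathbb F_p$, where $p=p(n)$ is a prime with $n^{O(1)}$ bits. Each result
in a tree is a rational function of the inputs, unless a division by the zero
function occurs on the way to it. The algorithm has \emph{degree} $D\ge1$ if
all these functions are quotients of polynomials of degree at most $D$. We say
that \emph{the field is large} if
\begin{equation}\label{eq:large}
  p\ge n^4D .
\end{equation}
For algorithms of polynomial degree, such as Gaussian elimination, primes with
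$O(\log n)$ bits are large. A tree of cost $T$ has degree at most $2^T$, and
our lower bounds concern only $T\le n^3$. So for $p\ge n^42^{n^3}$ they apply
to all algebraic algorithms.

Substituting constants or linear forms for the inputs does not increase the
degree. Indeed, as long as no divisor becomes the zero function, no reduced
denominator does, and the substitution can be made in numerator and
denominator.

Our assumption is that \emph{learning parity with noise} (LPN) over $\F$ is
hard. A \emph{noise vector of rate $\eta$} has independent entries, each drawn
uniformly from $\F$ with probability $\eta$ and set to zero otherwise.
Throughout, $\lambda=\lambda(n)$ tends to infinity and $\lambda\le n^{1/3}$.

\begin{quote}
\textbf{Hypothesis $\LPN(\lambda)$.}
Let $d=d(n)$ be any integers with $\lambda<d\le n/2$. Let
$C\in\F^{n\times d}$, $s\in\F^d$ and $u\in\F^n$ be uniform, and let
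$e\in\F^n$ be a noise vector of rate $\lambda/d$, all independent. Then every
family of Boolean circuits of size $n^{O(1)}$ distinguishes $(C,Cs+e)$ from
$(C,u)$ with advantage $o(1/n)$.
\end{quote}

By the \emph{low-noise LPN assumption} we mean that the advantage is
negligible at rate $d^{-\delta}$, for every constant $0<\delta<1$, whenever
$n$ and $\log p$ are polynomially bounded in $d$. LPN over prime fields at
such rates is widely used in cryptography~\cite{BCGI18,JLS21,JLS22}; see
\cite{LWYY24} for the known attacks. This assumption implies
$\LPN(n^\varepsilon)$ for every $0<\varepsilon\le1/3$. Indeed, for
$n^\varepsilon<d\le n/2$ we have $n\le d^{1/\varepsilon}$ and
$n^\varepsilon/d\ge d^{\varepsilon-1}$, and the rate can always be raised by
adding independent noise. We know of no attack that refutes even
$\LPN(\log^2n)$.

\subsection{General outline and main results}

\emph{General notations.}
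We write $\omega$ for the exponent of matrix multiplication over $\F$, that
is, the infimum of the feasible exponents. The upper bounds that we quote are
to be read with any feasible exponent. Our lower bounds hold whatever the
value of $\omega$; they separate system solving from LU factorization if
$\omega>2$. We set
\[
  \tau(r)=\tfrac16\lfloor r/3\rfloor^{\omega},
  \qquad\text{so that}\qquad
  \tau(n/2)=\tfrac16\lfloor n/6\rfloor^\omega=\Omega(n^\omega).
\]
For random variables depending on $n$, the notation $M\approx M'$ means that
every family of Boolean circuits of size $n^{O(1)}$ distinguishes them with
advantage $o(1)$. This relation is transitive and is preserved by randomized
polynomial-time computations.\medskip

\emph{Generic computations.}
Andrews~\cite{And22} proved, in characteristic zero, that a nonzero polynomial
vanishing on all matrices of rank at most $r$ takes $\Omega(r^\omega)$
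multiplications to compute. In Section~\ref{sec:generic} we prove the version
for $\mathbb F_p$ that we need. It says that a fast algebraic algorithm cannot
tell a random matrix from a random matrix of rank $n/2$. Such an algorithm
therefore has no way to use the promise that $A$ is invertible.\medskip

\emph{System solving.}
When $A$ has rank $n/2$, finding a sparse $e$ from $eA$ is a decoding problem.
This gives our first main result (Theorem~\ref{thm:solve}). Under
$\LPN(\lambda)$ and over a large field, an algebraic algorithm that corrects
$4\lambda$ errors in a solution has cost
\[
  \Omega(n^\omega).
\]
So $n^\varepsilon$ errors make the server's answer useless under the low-noise
LPN assumption, and $O(\log^2n)$ errors do under $\LPN(\log^2n)$. This answers
the question of~\cite{DHPR19} in the negative, conditionally on LPN.
Theorem~\ref{thm:equiv} gives unconditional reductions in both directions,
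which show that some hardness of decoding is necessary for such a result. For
small fields and Boolean algorithms we prove less: under LPN, correction is as
hard as distinguishing full rank from half rank
(Proposition~\ref{prop:small}).\medskip

\emph{Matrix inversion.}
Our second main result is Theorem~\ref{thm:inverse}. Under $\LPN(\lambda)$ and
over a large field, an algebraic algorithm needs $\Omega(n^\omega)$ operations
to invert $A$ even when it is promised that
\[
  \#A^{-1}\le\lambda^2n\log^2n .
\]
Here the input contains no syndrome to decode. We show instead that matrices
with sparse inverses can degenerate to a pseudorandom matrix of rank $n/2$.
Under the low-noise LPN assumption, it follows in the same model that
correcting $k=n^\kappa\le n$ errors in an inverse costs
$\Omega(k^{\omega-\varepsilon})$ (Corollary~\ref{cor:roche}). This matches the
term $k^\omega$ of~\cite{Roche18}.

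\section{Generic computations}\label{sec:generic}

\subsection{Regular inputs}

Fix a tree whose input is a matrix, and run it on a matrix $X$ of
indeterminates, computing in $\F(X)$. The path that it takes is its
\emph{generic path}. This path ends at a leaf or just before a division by
zero. Let $v_1,\dots,v_\nu$ be the entries of $X$ together with the nonzero
results along the path. Write $v_t=N_t/Q_t$ in lowest terms and set
\[
  \Phi=\prod_{t=1}^{\nu}N_tQ_t .
\]
An input $M$ is \emph{regular} if $\Phi(M)\ne0$.

\begin{lemma}\label{lem:regular}
\begin{enumerate}
\item[(a)] On a regular input, the tree follows its generic path. Either it
  fails on all regular inputs, or its output has the same support on all of
  them.
\item[(b)] Regularity is decided by a Boolean circuit of size polynomial in
  the number of inputs, the cost of the tree and $\log p$.
\end{enumerate}
\end{lemma}

\begin{proof}
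At a regular input, every $v_t$ is defined and nonzero. By induction along the
path, each result is the value of the corresponding rational function, and is
zero exactly when that function is. This proves~(a).

For~(b), the circuit performs the operations of the generic path on $M$, and
rejects as soon as one of the $v_t$ evaluates to zero. It accepts all regular
inputs. Conversely, suppose that it accepts $M$. Then each $v_t$ is a unit of
the ring of rational functions defined at $M$. Indeed, by induction $v_t$
belongs to this ring, since all divisors are units, and its value at $M$ is
nonzero. Hence neither $N_t$ nor $Q_t$ vanishes at $M$.
\end{proof}

The circuit depends on one path only, so it is small even if the tree has
exponential size.

\subsection{Inputs of low rank}

The next theorem adapts Andrews' result~\cite{And22} to characteristic $p$ and
to computations with divisions. We follow his plan, which is to degenerate to
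a product of leading principal minors, as in~\cite{AF22}, and then to extract
the trace of a product of three matrices. One change is needed. Clearing
denominators creates large exponents, which may be divisible by $p$. We
therefore degenerate all intermediate results at the same time.

We use two classical facts. Let $\K$ be the algebraic closure of $\F$. The
trilinear forms over $\K$ of \emph{border rank} at most $\rho$ are the Zariski
closure of the sums of $\rho$ rank-one forms. First, the form
$\operatorname{tr}(Y_1Y_2Y_3)$ on $h\times h$ matrices has border rank at
least $h^\omega$~\cite[Chapters~15 and~20]{BCS97}. Second, a connected
solvable linear algebraic group acting on a nonempty projective variety has a
fixed point~\cite[Theorem~10.4]{Bor91}.

A step is \emph{nonscalar} if it multiplies two nonconstant functions or
divides by a nonconstant function.

\begin{theorem}\label{thm:rank}
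Let $3\le r<n$. Consider a tree with an $n\times n$ input, whose generic path
has at most $T$ nonscalar steps and results of degree at most $D<p$. If
$T<\tau(r)$, then $\Phi(HG)$ is a nonzero polynomial in the entries of an
$n\times r$ matrix $H$ and an $r\times n$ matrix $G$.
\end{theorem}

\begin{proof}
Suppose that $\Phi(HG)=0$, so that $\Phi$ vanishes on all matrices of rank at
most $r$ over $\K$. We show that $T\ge\tau(r)$.\medskip

\emph{Step 1: clearing denominators.}
There is a product $R$ of the $v_t$, with repetitions, such that $R$ and all
the $Rv_t$ are polynomials. To obtain it, start with $R=1$ and follow the
path. Replace $R$ by $R^2$ after a multiplication, replace it by $R^2w$ after
a division by a nonconstant $w$, and keep it otherwise. Then
\[
  P=R\prod_t(Rv_t)=\prod_tv_t^{\mu_t}
\]
is a nonzero polynomial, where the $\mu_t$ are nonnegative integers. Since
$Q_t$ divides $R$ and $N_t$ divides $Rv_t$, the polynomial $P$ vanishes
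wherever $\Phi$ does.\medskip

\emph{Step 2: third derivatives have small rank.}
For a rational function $v$ defined at $M\in\K^{n\times n}$, let $d^3v(M)$ be
the coefficient of $z_1z_2z_3$ in $v(M+z_1Y_1+z_2Y_2+z_3Y_3)$. It is a
trilinear form in the matrices $Y_1,Y_2,Y_3$. We claim that if $\Phi(M)\ne0$,
then every linear combination of the forms $d^3v_t(M)$ has rank at most $6T$.

Write $v^{(i)}$ for the homogeneous part of degree $i$ of the series $v(M+Y)$.
Each nonscalar step gives a relation $a=bc$. For a multiplication, the result
is $a$. For a division, the result is $b$, and $c^{(0)}\ne0$. Let
$\mathfrak a\subseteq\K[Y]$ be the ideal generated by the quadratic forms
$b^{(1)}c^{(1)}$ of all these steps. We have
\begin{align*}
  a^{(2)}&=b^{(2)}c^{(0)}+b^{(1)}c^{(1)}+b^{(0)}c^{(2)},\\
  a^{(3)}&=b^{(3)}c^{(0)}+b^{(2)}c^{(1)}+b^{(1)}c^{(2)}+b^{(0)}c^{(3)},
\end{align*}
and all other steps are linear. By induction along the path, every $v_t^{(2)}$
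and every $v_t^{(3)}$ lies in $\mathfrak a$. A cubic form in $\mathfrak a$ is
a sum of at most $T$ products of three linear forms. After the substitution
$Y=z_1Y_1+z_2Y_2+z_3Y_3$, each such product contributes six rank-one forms to
the coefficient of $z_1z_2z_3$. This proves the claim.\medskip

\emph{Step 3: degeneration.}
For polynomials $N$ and $Q\ne0$, put $\theta(N,Q)=Q^4\,d^3(N/Q)$. By the
quotient rule, the coefficients of the trilinear form $\theta(N,Q)(M)$ are
polynomials in the entries of $M$ and the coefficients of $N$ and $Q$. They
are homogeneous of degree $1$ in $N$ and of degree $3$ in $Q$.

Consider the tuples $(P',N'_1,Q'_1,\dots,N'_\nu,Q'_\nu)$ of nonzero
polynomials over $\K$, each taken up to a scalar, where $\deg P'\le\deg P$ and
the other degrees are at most $D$. They form a product of projective spaces.
Let $\Gamma$ be the set of those tuples for which
\begin{enumerate}
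\item[(i)] $P'$ vanishes on all matrices of rank at most $r$;
\item[(ii)] $P'\prod_t(Q'_t)^{\mu_t}$ and $\prod_t(N'_t)^{\mu_t}$ are
  proportional;
\item[(iii)] $\sum_t\alpha_t\,\theta(N'_t,Q'_t)(M)$ has border rank at most
  $6T$, for all $M\in\K^{n\times n}$ and all $\alpha\in\K^\nu$.
\end{enumerate}
Each condition is closed and is unchanged when one polynomial is rescaled. So
$\Gamma$ is a projective variety. It contains $(P,N_1,Q_1,\dots,N_\nu,Q_\nu)$.
Indeed, Step~1 gives (i) and (ii). Step~2 gives (iii) on the dense set of $M$
with $\Phi(M)\ne0$, and hence for all $M$.

The three conditions are preserved by the substitutions $X\mapsto LXU$, where
$L$ is invertible lower triangular and $U$ is invertible upper triangular.
These substitutions form a connected solvable group, so some tuple
$(P',N'_1,Q'_1,\dots)$ in $\Gamma$ is fixed by all of them.

Let $f$ be any polynomial of this tuple. Then $f(LU)$ is a nonzero multiple of
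$f(I)$ for all $L$ and $U$. The products $LU$ are exactly the matrices whose
leading principal minors $\Delta_1,\dots,\Delta_n$ are all nonzero. These
matrices are dense, so $f(I)\ne0$ and $f$ vanishes at none of them. By the
Nullstellensatz, $f$ divides a power of $\Delta_1\cdots\Delta_n$. The
$\Delta_i$ are irreducible, so after rescaling we have
\[
  f=\Delta_1^{a_1}\cdots\Delta_n^{a_n}.
\]
Put $w_j(f)=a_j+\dots+a_n$. This quantity is additive under products and lies
between $0$ and $\deg f$.

By (i), $P'$ vanishes at $\diag(I_r,0)$, so it involves some $\Delta_i$ with
$i>r$. Hence $w_j(P')>0$ for all $j\le r$. With
$w_{tj}=w_j(N'_t)-w_j(Q'_t)$, condition~(ii) gives
$w_j(P')=\sum_t\mu_tw_{tj}$. For every $j\le r$, one of the integers $w_{tj}$
is therefore nonzero. It remains nonzero in $\K$, because $|w_{tj}|\le D<p$.
Since $\K$ is infinite, we can choose $\alpha\in\K^\nu$ such that
\[
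  \beta_j=\sum_t\alpha_tw_{tj}\ne0\qquad\text{for all }j\le r .
\]

\emph{Step 4: extracting a matrix product.}
Let $h=\lfloor r/3\rfloor$, and cut $\{1,\dots,3h\}$ into three consecutive
intervals $\Lambda_1,\Lambda_2,\Lambda_3$ of length $h$. Restrict $Y_1$, $Y_2$
and $Y_3$ to be supported on $\Lambda_1\times\Lambda_2$,
$\Lambda_2\times\Lambda_3$ and $\Lambda_3\times\Lambda_1$ respectively. Let
$Y=z_1Y_1+z_2Y_2+z_3Y_3$, and put $y_j=(Y_3Y_1Y_2)_{jj}$ for $j\in\Lambda_3$.

Expand $\Delta_i(I+Y)$ as a sum over permutations, modulo
$(z_1^2,z_2^2,z_3^2)$. Apart from the identity, only single $3$-cycles through
$\Lambda_1,\Lambda_2,\Lambda_3$ contribute. Such a cycle is even, and its
largest index lies in $\Lambda_3$. Therefore
\[
  \Delta_i(I+Y)\equiv1+z_1z_2z_3\sum_{j\in\Lambda_3,\ j\le i}y_j,
  \qquad
  f(I+Y)\equiv1+z_1z_2z_3\sum_{j\in\Lambda_3}w_j(f)\,y_j .
\]
So $\theta(N'_t,Q'_t)(I)$ restricts to $\sum_jw_{tj}y_j$, and the form
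in~(iii) with $M=I$ restricts to $\sum_j\beta_jy_j$. Rescaling the rows of
$Y_3$ turns this into the trace of a product of three $h\times h$ matrices.
Restriction does not increase border rank, so $6T\ge h^\omega$.
\end{proof}

Call a tree \emph{fast} if its cost is less than $\tau(n/2)$ and its degree
satisfies~\eqref{eq:large}. In asymptotic statements, a fast tree stands for a
sequence of fast trees, one for each $n$ in some infinite set.

\begin{corollary}\label{cor:regular}
Let $r=\lceil n/2\rceil$ and $n'\in\{n,n+1\}$, and let $H\in\F^{n'\times r}$
and $G\in\F^{r\times n}$ be uniform. For a fast tree with an $n'\times n$
input, we have $\deg\Phi=O(p/n)$, and any random matrix $M\approx HG$ is
regular with probability $1-o(1)$.
\end{corollary}

\begin{proof}
The cost is at most $n^3$, so $\deg\Phi\le n'n+2n^3D=O(p/n)$.
Theorem~\ref{thm:rank} shows that $\Phi(HG)$ is a nonzero polynomial; if
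$n'=n+1$, first make the input square by adding an unused column. By the
Schwartz--Zippel lemma, $HG$ is regular with probability $1-O(1/n)$. By
Lemma~\ref{lem:regular}(b), the probability for $M$ differs from this by
$o(1)$.
\end{proof}

\section{System solving}\label{sec:solve}

The error $e=x-\mathcal X$ satisfies $eA=b-\mathcal XA$. Correcting a solution
thus amounts to recovering a sparse row vector $e$ from $A$ and $eA$. We
analyze this task by replacing $A$ with a matrix of low rank, an exchange that
is familiar from lossy functions in cryptography~\cite{PW08}.

\subsection{The lower bound}

Let $m=\lfloor n/2\rfloor$ and $r=n-m$, and let $e$ be a noise row vector of
length $n$ and rate $\lambda/m$. The mean and the variance of $\#e$ are at
most $3\lambda$, and $e=0$ has probability at most $\exp(-\lambda)$. By
Chebyshev's inequality,
\begin{equation}\label{eq:weight}
  \Pr[\,1\le\#e\le4\lambda\,]=1-o(1).
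\end{equation}
We use the well-known dual form of LPN.

\begin{lemma}\label{lem:dual}
Assume $\LPN(\lambda)$, and let $H\in\F^{n\times r}$ and
$\sigma\in\F^{1\times r}$ be uniform. Then $(H,eH)\approx(H,\sigma)$.
\end{lemma}

\begin{proof}
Take an LPN challenge $(C,y)$ with $d=m$. The matrix $C$ has rank $m$ except
with probability $2^{-\Omega(n)}$. Choose the columns of $H$ to be a uniform
basis of the kernel of $C\tp$. Then $H$ is uniform among the $n\times r$
matrices of rank $r$, and so is within statistical distance $2^{-\Omega(n)}$
of uniform. If $y=Cs+e\tp$, then $y\tp H=eH$. If $y$ is uniform, then $y\tp H$
is uniform and independent of $H$.
\end{proof}

\begin{theorem}\label{thm:solve}
Assume $\LPN(\lambda)$ over $\mathbb F_p$. An algebraic algorithm of degree
$D\le p/n^4$ that corrects $4\lambda$ errors in the solution of a nonsingular
$n\times n$ system has cost at least $\frac16\lfloor n/6\rfloor^\omega$ for
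all large $n$.
\end{theorem}

\begin{proof}
Draw $A\in\F^{n\times n}$ uniformly, draw $e$ as above, and consider the input
$(A,b,\mathcal X)=(A,eA,0)$. With probability $1-o(1)$ this input is valid and
its solution is $e$. If the bound fails for infinitely many $n$, then
averaging gives a fast tree, with input the $(n+1)\times n$ matrix
$\left[\begin{smallmatrix}A\\b\end{smallmatrix}\right]$, that returns $e$ with
probability at least $2/3-o(1)$.

Let $H\in\F^{n\times r}$ and $G\in\F^{r\times n}$ be uniform. By
Lemma~\ref{lem:dual},
\[
  \begin{bmatrix}HG\\eHG\end{bmatrix}
  =\begin{bmatrix}H\\eH\end{bmatrix}G
  \approx\begin{bmatrix}H\\\sigma\end{bmatrix}G .
\]
By Corollary~\ref{cor:regular}, the left-hand matrix is regular with
probability $1-o(1)$. So, with probability $1-o(1)$ over $e$, the polynomial
\[
  X\longmapsto\Phi\left(\begin{bmatrix}X\\eX\end{bmatrix}\right)
\]
takes a nonzero value somewhere. Its degree is $O(p/n)$, so it is then nonzero
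at the uniform matrix $A$ with probability $1-O(1/n)$. Our input is therefore
regular with probability $1-o(1)$.

On regular inputs, the tree fails or returns a vector with a fixed support
$\Sigma$. The law of $e$ is invariant under permutations of the coordinates.
So if $1\le|\Sigma|\le n-1$, then $e$ has support $\Sigma$ with probability at
most $\binom n{|\Sigma|}^{-1}\le1/n$. In the remaining cases this probability
is $o(1)$ by~\eqref{eq:weight}. The tree thus succeeds with probability
$o(1)$, a contradiction.
\end{proof}

\begin{remark}
The hard inputs consist of a uniform matrix and independent random errors. A
fast tree reaches the same node on almost all of them. So it cannot even name
one erroneous position, except with probability $o(1)$.
\end{remark}

\begin{remark}
The argument does not apply to triangular systems, because $n$ tests on the
diagonal reveal whether a triangular matrix is singular. This is consistent
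with the fast correction of such systems in~\cite{DHPR19}.
\end{remark}

\subsection{Correction and decoding}

We now drop the hardness assumption. An \emph{$(n,r,k)$-decoder} with success
probability $\pi$ is an algorithm with the following property. For every row
vector $e$ with $\#e\le k$, it recovers $e$ from $(H,eH)$ with probability at
least $\pi$, over its own coins and a uniform $H\in\F^{n\times r}$. This is
syndrome decoding of a random code of length $n$ with $r$ parity checks.

Algorithms~\ref{alg:correct} and~\ref{alg:decode} convert decoders into
correctors and back. The second one calls the corrector on a singular matrix,
outside its specification. Let $\MM(n,r)\ge n^2$ bound the cost of multiplying
an $n\times n$ by an $n\times r$ matrix, and an $n\times r$ by an $r\times n$
matrix.

\begin{algorithm}[htb]
\caption{\texttt{CorrectByDecoding}$(A,b,\mathcal X)$}\label{alg:correct}
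\begin{algorithmic}[1]
\Require $A$ is invertible and $\#(bA^{-1}-\mathcal X)\le k$
\Require An $(n,r,k)$-decoder \texttt{Decode}
\State Draw $G\in\F^{n\times r}$ uniformly
\State \Return $\mathcal X+\texttt{Decode}(AG,\,(b-\mathcal XA)G)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{\texttt{DecodeByCorrecting}$(H,\sigma)$}\label{alg:decode}
\begin{algorithmic}[1]
\Require $H\in\F^{n\times r}$ and $\sigma=eH$ with $\#e\le k$
\Require An algorithm \texttt{Correct} that corrects $k$ errors in a solution
\State Draw $G\in\F^{r\times n}$ uniformly
\State \Return $\texttt{Correct}(HG,\,\sigma G,\,0)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:equiv}
Let $3\le r<n$, and consider algebraic algorithms over $\mathbb F_p$.
\begin{enumerate}
\item[(a)] If \texttt{Decode} has cost $T$ and success probability $\pi$, then
  Algorithm~\ref{alg:correct} corrects $k$ errors in a solution with cost
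  $T+O(\MM(n,r))$ and success probability $\pi$.
\item[(b)] If \texttt{Correct} has cost $T<\tau(r)$, degree $D\le p/n^4$ and
  success probability $\pi$, then Algorithm~\ref{alg:decode} is an
  $(n,r,k)$-decoder with cost $T+O(\MM(n,r))$ and success probability
  $\pi-O(1/n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The costs are clear. In~(a), the matrix $H=AG$ is uniform because $A$ is
invertible, and $(b-\mathcal XA)G=(x-\mathcal X)H$.

For~(b), fix $e$ and one tree of \texttt{Correct}. Form a new tree with an
$n\times n$ input $X$, which computes $eX$, runs the given tree on $(X,eX,0)$,
and subtracts $e$ from the output. The entries of $e$ are constants of this
tree. So it has at most $T$ nonscalar steps on each path, cost $O(n^3)$ and
degree at most $D$. Its polynomial $\Phi$ thus has degree $O(p/n)$.

By Lemma~\ref{lem:regular}(a), the new tree returns the zero vector on all
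regular inputs or on none. A uniform $X$ is regular with probability
$1-O(1/n)$. By Theorem~\ref{thm:rank} and the Schwartz--Zippel lemma, so is
$X=HG$. Hence the probabilities that the given tree returns $e$ in these two
cases differ by $O(1/n)$. Now average over the trees. A uniform $X$ is
invertible with probability $1-O(1/p)$, and on an invertible $X$ the algorithm
\texttt{Correct} returns $e$ with probability at least $\pi$.
\end{proof}

\begin{remark}
Part~(a) explains why Theorem~\ref{thm:solve} is conditional. Take $r=n^{0.1}$
and $k\le r/2$. Then $\MM(n,r)=n^{2+o(1)}$~\cite{Cop82}. A lower bound
$n^{2+\varepsilon}$ for correction would give the same bound for a decoding
problem with only $O(n^{1.1})$ inputs. This is far beyond the known
unconditional techniques.
\end{remark}

\begin{remark}
Part~(b) also applies when $k$ is constant. Over a large field, correcting $k$
errors in $O(n^{\omega-\varepsilon})$ operations would decode $k$ errors from
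$O(n^{1-\varepsilon/3})$ random parity checks in $O(n^3)$ operations. The
decoders that we know take $n^{\Omega(\varepsilon k)}$ operations.
\end{remark}

\subsection{Small fields}

Over a fixed finite field, Theorem~\ref{thm:rank} is not available, and we do
not obtain a bound in terms of $\omega$. What remains is a reduction from a
rank problem, which holds for arbitrary Boolean algorithms. The definition of
$\LPN(\lambda)$, the estimate~\eqref{eq:weight} and Lemma~\ref{lem:dual} carry
over to any finite field without change.

\begin{proposition}\label{prop:small}
Assume $\LPN(\lambda)$ over a fixed field $\mathbb F_q$, and let
$r=\lceil n/2\rceil$. Consider any randomized polynomial-time algorithm that
corrects $4\lambda$ errors in a solution. One call to it and $O(n^2)$ field
operations distinguish, with advantage at least $2/3-o(1)$, a uniform
invertible matrix from a product $HG$ of uniform $n\times r$ and $r\times n$
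matrices.
\end{proposition}

\begin{proof}
Given $A$, draw a noise vector $e$ as in~\eqref{eq:weight}, call the algorithm
on $(A,eA,0)$, and accept if it returns $e$. An invertible $A$ is accepted
with probability at least $2/3-o(1)$.

Let $\pi$ be the probability that $HG$ is accepted. Consider the test that,
given $(H,\sigma)$, runs Algorithm~\ref{alg:decode} and checks that its output
$e'$ satisfies $\#e'\le4\lambda$ and $e'H=\sigma$. It accepts $(H,eH)$ with
probability at least $\pi-o(1)$. There are at most $(nq)^{4\lambda}$ vectors
of weight at most $4\lambda$, so it accepts a uniform pair with probability at
most $(nq)^{4\lambda}q^{-r}=o(1)$. By Lemma~\ref{lem:dual}, $\pi=o(1)$.
\end{proof}

\section{Matrix inversion}\label{sec:inverse}

For inverses we take the candidate $\mathcal Z=0$, so that the only input is a
matrix $A$ whose inverse is sparse. Such a matrix cannot be pseudorandom,
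since Gaussian elimination exposes it. However,
Corollary~\ref{cor:regular} only needs to be applied to a limit of such
matrices. We construct a line $X_0+zB$ whose points have sparse inverses for
all $z\ne0$, and whose point $X_0$ is pseudorandom among the matrices of rank
$\lceil n/2\rceil$.

\subsection{Sparse matrices whose inverse is half pseudorandom}

Again let $m=\lfloor n/2\rfloor$ and $r=n-m$. For $1\le j\le n$, put
\[
  d_j=\min(j-1,m),\qquad \eta_j=\min(1,\lambda/d_j),
\]
with $\eta_1=1$. Let $E\in\F^{n\times n}$ have independent columns
$e_1,\dots,e_n$, where $e_j$ is a noise vector of rate $\eta_j$. Let $W(E)$
consist of the last $r$ rows of $E^{-1}$, with $W(E)=0$ if $E$ is singular.

The proof below hides sparse vectors in a pseudorandom subspace, an idea due
to Alekhnovich~\cite{Ale03}. It applies LPN in a whole range of dimensions, as
do the trapdoored matrices of Braverman and Newman~\cite{BN25} and of
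Vaikuntanathan and Zamir~\cite{VZ25}. Matrices of decreasing density also
appear in~\cite{BCGIKS20}.

\begin{lemma}\label{lem:half}
Assume $\LPN(\lambda)$ and $p\to\infty$. Then $E$ is invertible with
probability $1-o(1)$, and $W(E)\approx G$ for a uniform $G\in\F^{r\times n}$.
\end{lemma}

\begin{proof}
Build a matrix $C\in\F^{n\times n}$ one column at a time, by the rule
\begin{equation}\label{eq:rec}
  c_j=[\,c_1\ \cdots\ c_{d_j}\,]\,s_j+e_j,
\end{equation}
where the $s_j\in\F^{d_j}$ are uniform and independent. We claim that $C$ is
indistinguishable from a uniform matrix.

Let $C^{(j)}$ have uniform columns $1,\dots,j$, with the others given
by~\eqref{eq:rec}. Then $C^{(0)}=C$, and $C^{(n)}$ is uniform. If
$d_j\le\lambda$, then $e_j$ is uniform, so $C^{(j-1)}$ and $C^{(j)}$ have the
same law. Otherwise, take an LPN challenge of dimension $d_j$. Use its matrix
as the first $d_j$ columns and its vector as column $j$. Draw the columns in
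between uniformly, and the later ones by~\eqref{eq:rec}. The result has the
law of $C^{(j-1)}$ if the vector is a noisy codeword, and that of $C^{(j)}$ if
it is uniform. Given a family of circuits, apply $\LPN(\lambda)$ with, for
each $n$, the index $j$ at which its advantage is largest. Each of the $n$
steps then has advantage $o(1/n)$, which proves the claim.

Equation~\eqref{eq:rec} says that $E=CV$, where $V$ is unit upper triangular
and its column $j$ holds $-s_j$ in the first $d_j$ rows. So $E$ is invertible
exactly when $C$ is, and then $C^{-1}=VE^{-1}$. Since $d_j\le m$ for all $j$,
the last $r$ rows of $V$ are those of the identity. Hence
\[
  W(E)=W(C).
\]
Both invertibility and $W$ are computable in polynomial time. A uniform matrix
is invertible with probability $1-O(1/p)$, and its inverse is then uniform
among invertible matrices. So the image of a uniform matrix under $W$ is
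within statistical distance $O(1/p)$ of uniform. The lemma follows from the
claim.
\end{proof}

\subsection{The lower bound}

Algorithm~\ref{alg:sample} multiplies two independent matrices of this kind.
The first columns of both are dense, so the plain product $E\hat E\tp$ would
be dense. The reversal $J$ pairs each dense column of one factor with a sparse
column of the other.

\begin{algorithm}[htb]
\caption{\texttt{HardSparseMatrix}$(n,\lambda)$}\label{alg:sample}
\begin{algorithmic}[1]
\State Draw $E$ and an independent copy $\hat E$, with column rates
  $\eta_1,\dots,\eta_n$
\State Draw $z\in\F\setminus\{0\}$ uniformly
\State Let $J$ be the $m\times m$ matrix of the permutation $j\mapsto m+1-j$
\State \Return $S=E\,\diag(z^{-1}J,\,I_r)\,\hat E\tp$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inverse}
Assume $\LPN(\lambda)$ over $\mathbb F_p$, and let $k=\lambda^2n\log^2n$. An
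algebraic algorithm of degree $D\le p/n^4$ that inverts every invertible
$n\times n$ matrix $A$ with $\#A^{-1}\le k$ has cost at least
$\frac16\lfloor n/6\rfloor^\omega$ for all large $n$. In particular, the same
bound holds for correcting $k$ errors in an inverse.
\end{theorem}

\begin{proof}
Let $S$ be the output of Algorithm~\ref{alg:sample}. In terms of the columns
of $E$ and $\hat E$,
\[
  S=z^{-1}\sum_{j\le m}e_j\,\hat e_{m+1-j}\tp+\sum_{j>m}e_j\,\hat e_j\tp .
\]
For large $n$ we have $\eta_j\le2\lambda/j$ when $j\le m$, and
$\eta_j=\lambda/m$ when $j>m$. As $E$ and $\hat E$ are independent, the
expected value of $\#S$ is at most
\[
  n^2\left(\sum_{j=1}^m\frac{4\lambda^2}{j(m+1-j)}
  +\frac{r\lambda^2}{m^2}\right)=O(\lambda^2n\log n).
\]
By Markov's inequality and Lemma~\ref{lem:half}, with probability $1-o(1)$ the
matrix $S$ is invertible and $\#S\le k$. Then $A=S^{-1}$ is a valid input. If
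the bound fails for infinitely many $n$, averaging gives a fast tree that
returns $S$ on input $A$ with probability at least $2/3-o(1)$.

When $E$ and $\hat E$ are invertible, we have
\[
  A=(\hat E^{-1})\tp\diag(zJ,\,I_r)\,E^{-1}=X_0+zB,
  \qquad X_0=W(\hat E)\tp\,W(E),
\]
where $B$ does not depend on $z$. Applying Lemma~\ref{lem:half} to each of the
two independent factors gives $X_0\approx HG$, with $H\in\F^{n\times r}$ and
$G\in\F^{r\times n}$ uniform. By Corollary~\ref{cor:regular}, $\Phi(X_0)\ne0$
with probability $1-o(1)$. In that case $\Phi(X_0+zB)$ is a nonzero polynomial
in $z$, of degree $O(p/n)$. Since $z$ is uniform and independent of $E$ and
$\hat E$, the input $A$ is regular with probability $1-o(1)$.

On regular inputs, the tree fails or returns a matrix with a fixed support
$\Sigma$. For this to be a correct answer, $\Sigma$ must meet every column and
have at most $k$ elements. As $k<n^2$ for large $n$, some column of $\Sigma$
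then has between $1$ and $n-1$ elements. The rows of $E$ are independent and
identically distributed, so the law of $S$ is invariant under row
permutations. That column of $S$ therefore has the prescribed support with
probability at most $1/n$. The tree thus succeeds with probability $o(1)$, a
contradiction.

The last assertion follows by taking $\mathcal Z=0$.
\end{proof}

\begin{corollary}\label{cor:roche}
Make the low-noise LPN assumption, and fix $0<\kappa\le1$ and
$0<\varepsilon<1$. An algebraic algorithm over $\mathbb F_p$ of degree
$D\le p/n^4$ that corrects $k=n^\kappa$ errors in the inverse of an
$n\times n$ matrix has cost $\Omega(k^{\omega-\varepsilon})$.
\end{corollary}

\begin{proof}
Put $n_0=\lfloor k^{1-\varepsilon/3}\rfloor$ and
$\lambda=n_0^{\varepsilon/6}$. Then $\lambda^2n_0\log^2n_0\le k$ for large
$n$. If $A_0$ is $n_0\times n_0$ and $\#A_0^{-1}\le k$, then
$\mathcal Z=\diag(0,I)$ is a candidate inverse of $A=\diag(A_0,I)$ with at
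most $k$ errors. So the algorithm inverts $A_0$, with no increase in cost or
degree. Moreover, $p\ge n_0^4D$ and $\log p=n_0^{O(1)}$. The assumption covers
every such sequence of primes, so Theorem~\ref{thm:inverse} applies in
dimension $n_0$. It gives the bound $\Omega(n_0^\omega)$, which is
$\Omega(k^{\omega-\varepsilon})$ because $\omega\le3$.
\end{proof}

\section{Conclusion}

For algebraic algorithms over large prime fields, and under the low-noise LPN
assumption, faulty outputs lose their value at three very different rates. If
$\omega>2$, a product or an LU factorization remains useful with up to
$n^{2-\varepsilon}$ errors. An inverse remains useful with
$n^{1-\varepsilon}$ errors, but not with $n^{1+\varepsilon}$. The solution of
a linear system is already useless with $n^\varepsilon$ errors.

Several questions remain open:
\begin{itemize}
\item Do Theorems~\ref{thm:solve} and~\ref{thm:inverse} hold in small
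  characteristic, or over the reals with comparisons? Our proof of
  Theorem~\ref{thm:rank} needs $p>D$, and our use of LPN needs a finite field.
\item What is the largest constant number of errors in a solution that can be
  corrected with an exponent below $\omega$? By Theorem~\ref{thm:equiv}, over
  large fields this is a question about decoding with $n^{1-\Omega(1)}$ random
  parity checks.
\item Where does the factorization $AR=L$ with $R=U^{-1}$, also raised
  in~\cite{DHPR19}, belong? It is triangular like LU, but one of its factors
  is an inverse.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Ale03}
M.~Alekhnovich.
More on average case vs approximation complexity.
In \emph{FOCS}, 2003.

\bibitem{And22}
R.~Andrews.
On matrix multiplication and polynomial identity testing.
In \emph{FOCS}, 2022. arXiv:2208.01078.

\bibitem{AF22}
R.~Andrews and M.~A. Forbes.
Ideals, determinants, and straightening: proving and using lower bounds for
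polynomial ideals.
In \emph{STOC}, 2022.

\bibitem{BV21}
M.~Bafna and N.~Vyas.
Optimal fine-grained hardness of approximation of linear equations.
In \emph{ICALP}, 2021. arXiv:2106.13210.

\bibitem{BGGS16}
A.~Bhattacharyya, A.~Gadekar, S.~Ghoshal, and R.~Saket.
On the hardness of learning sparse parities.
In \emph{ESA}, 2016. arXiv:1511.08270.

\bibitem{Bor91}
A.~Borel.
\emph{Linear Algebraic Groups}.
Springer, second edition, 1991.

\bibitem{BCGI18}
E.~Boyle, G.~Couteau, N.~Gilboa, and Y.~Ishai.
Compressing vector OLE.
In \emph{ACM CCS}, 2018.

\bibitem{BCGIKS20}
E.~Boyle, G.~Couteau, N.~Gilboa, Y.~Ishai, L.~Kohl, and P.~Scholl.
Correlated pseudorandom functions from variable-density LPN.
In \emph{FOCS}, 2020.

\bibitem{BN25}
M.~Braverman and S.~Newman.
Practical secure delegated linear algebra with trapdoored matrices.
arXiv:2502.13060, 2025.

\bibitem{BCS97}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
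\emph{Algebraic Complexity Theory}.
Springer, 1997.

\bibitem{Cop82}
D.~Coppersmith.
Rapid multiplication of rectangular matrices.
\emph{SIAM Journal on Computing}, 11(3), 1982.

\bibitem{CMS26}
G.~Couteau, N.~Melissaris, and T.~R. Sajith.
Hardness self-amplification in linear algebra and fine-grained cryptography.
arXiv:2611.04680, 2026.

\bibitem{DHPR19}
J.-G. Dumas, J.~van~der Hoeven, C.~Pernet, and D.~S. Roche.
LU factorization with errors.
In \emph{ISSAC}, 2019. arXiv:1901.10730.

\bibitem{Fre79}
R.~Freivalds.
Fast probabilistic algorithms.
In \emph{MFCS}, 1979.

\bibitem{GLLPT17}
L.~G\k{a}sieniec, C.~Levcopoulos, A.~Lingas, R.~Pagh, and T.~Tokuyama.
Efficiently correcting matrix products.
\emph{Algorithmica}, 79, 2017. arXiv:1602.00435.

\bibitem{JLS21}
A.~Jain, H.~Lin, and A.~Sahai.
Indistinguishability obfuscation from well-founded assumptions.
In \emph{STOC}, 2021. arXiv:2008.09317.

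\bibitem{JLS22}
A.~Jain, H.~Lin, and A.~Sahai.
Indistinguishability obfuscation from LPN over $\mathbb F_p$, DLIN, and PRGs
in $\mathrm{NC}^0$.
In \emph{EUROCRYPT}, 2022.

\bibitem{LWYY24}
H.~Liu, X.~Wang, K.~Yang, and Y.~Yu.
The hardness of LPN over any integer ring and field for PCG applications.
In \emph{EUROCRYPT}, 2024.

\bibitem{Pagh13}
R.~Pagh.
Compressed matrix multiplication.
\emph{ACM Transactions on Computation Theory}, 5(3), 2013.

\bibitem{PW08}
C.~Peikert and B.~Waters.
Lossy trapdoor functions and their applications.
In \emph{STOC}, 2008.

\bibitem{Roche18}
D.~S. Roche.
Error correction in fast matrix multiplication and inverse.
In \emph{ISSAC}, 2018. arXiv:1802.02270.

\bibitem{VZ25}
V.~Vaikuntanathan and O.~Zamir.
Improving algorithmic efficiency using cryptography.
arXiv:2502.13065, 2025.

\end{thebibliography}

\end{document}
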